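# MULTI-STEP SHRINKAGE/THRESHOLDING WITH A RATE SET BY THE WHOLE SPECTRUM OF A KNOWN OPERATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The two-step iterative shrinkage/thresholding algorithm (2IST) was designed to reduce the error by a fixed factor in $O(\sqrt\kappa)$ denoising steps, where $\kappa$ is the condition number of $K^TK$ and $K$ is the direct operator. We show that this number can be much smaller, for arbitrary convex regularizers, when $K$ is injective and its singular value decomposition is available, as in periodic deconvolution. Let $N_1$ be the least $r$ for which the $r$-th largest singular value is at most $r$ times the $r$-th smallest. A multi-step algorithm that uses exact centroid computations reaches relative error $\varepsilon$ in $O(N_1\log(2\kappa/\varepsilon))$ denoising steps. For every injective $K$ with $N_1>100$, no deterministic algorithm improves the worst-case exponent of this linear rate by more than a factor $O(\log N_1)$. A second algorithm has closed-form updates and still improves on $\sqrt\kappa$ by a power when the singular values decay polynomially. All bounds count denoising steps rather than arithmetic operations.

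## 1. INTRODUCTION

### 1.1. Problem Formulation

An image $x\in\mathbb R^m$ is to be recovered from a noisy version $y$ of $Kx$. The estimate $\hat x$ minimizes

$$f(x)=\tfrac12\|y-Kx\|^2+\lambda\Phi(x),\tag{1}$$

where $\lambda>0$ and $\Phi$ is convex, proper and lower semi-continuous.

The two terms of (1) often have very different costs. If $K$ is a periodic convolution, any function of $K^TK$ is a filter and can be applied with two FFTs. The regularizer is handled through a denoiser, which for total variation is itself an iterative algorithm. We therefore regard $K$ as known and ask how many denoising steps that particular $K$ requires.

### 1.2. Previous Work and Our Contributions

Bioucas-Dias and Figueiredo [1] introduced 2IST to speed up iterative shrinkage/thresholding (IST). When the eigenvalues of $K^TK$ lie in $[\xi,1)$, their Theorem 4 associates with it the factor $\hat\rho=(1-\sqrt\xi)/(1+\sqrt\xi)$. This factor is a spectral radius, and convergence at that speed is not proved.

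Other methods do have guarantees of this order. Peaceman–Rachford splitting, which inverts $I+\gamma K^TK$, attains $\hat\rho$ [2]. The proximal method of [3] has asymptotic factor $1-\sqrt\xi$, which is optimal for general smooth data terms. Without injectivity, FISTA [4] and OptISTA [5] reach objective accuracy $\varepsilon$ in $O(\varepsilon^{-1/2})$ steps. These bounds use only the extreme singular values.

For linear systems, conjugate gradients benefit from the distribution of the eigenvalues [6], but that theory rests on polynomials and does not apply to a nonlinear denoiser. In nonlinear problems, a few difficult directions can be treated by an inner low-dimensional solver [7] or an outer cutting-plane method [8]. Such nesting multiplies the iteration counts of the two loops.

This paper obtains their sum instead, for difficult directions at both ends of the spectrum.

- Theorem 1 gives global linear convergence for every injective $K$ and every convex $\Phi$, with $\xi^{-1/2}$ replaced by a spectral index of $K$. The index is never of larger order than $\xi^{-1/2}$, and it can be logarithmic in $1/\xi$.
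- Theorem 2 gives a lower bound for deterministic algorithms. It holds for each operator whose index exceeds 100, and its exponent matches up to the logarithm of the index.
- Corollary 1 drops injectivity and improves the order $\varepsilon^{-1/2}$ when the singular values decay polynomially.

Section 2 defines the index, and Section 3 reviews IST and 2IST. Section 4 presents the algorithms and theorems, and Section 5 gives examples. The proofs of the theorems are in the appendices.

## 2. REGULARIZERS AND OPERATORS

### 2.1. Denoising Functions

For $\mu>0$, the denoising function, or proximal mapping, is

$$\Psi_\mu(z)=\arg\min_x\left\{\tfrac12\|x-z\|^2+\mu\Phi(x)\right\}.$$

One evaluation of it is a *denoising step*. Denoising functions are exactly the nonexpansive gradients of convex functions, and they satisfy [9]

$$\|\Psi_\mu(z)-\Psi_\mu(z')\|^2\le\langle\Psi_\mu(z)-\Psi_\mu(z'),\,z-z'\rangle.\tag{2}$$

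For any $\gamma>0$, the minimizers of $f$ are the fixed points of

$$\Gamma(x)=\Psi_{\gamma\lambda}\big(x+\gamma K^T(y-Kx)\big).\tag{3}$$

### 2.2. Two Spectral Indices

Let $A=K^TK$ have eigenvalues $s_1^2\ge\dots\ge s_m^2$. Except in Corollary 1, we assume $s_m>0$, so that $\hat x$ exists and is unique. Put $\kappa=s_1^2/s_m^2$ and

$$N_j=\min\{r\ge1:\ s_r\le r^j\,s_{m+1-r}\},\qquad j=1,2.\tag{4}$$

The inequality in (4) holds at $r=\lfloor m/2\rfloor+1$, so $N_j$ is well defined. Also $N_j\le\lceil\kappa^{1/(2j)}\rceil$, and hence

$$N_1\le2\sqrt\kappa,\qquad N_2^2\le4\sqrt\kappa.$$

## 3. PREVIOUS ALGORITHMS

With $\gamma=1$ in (3), the 2IST recursion is

$$x_{t+1}=(1-\alpha)x_{t-1}+(\alpha-\beta)x_t+\beta\,\Gamma(x_t),\tag{5}$$

and IST is the case $\alpha=1$. Theorem 4 of [1] asserts convergence for $0<\alpha\le1$ and $0<\beta<2\alpha$. The factor $\hat\rho$ belongs to the choice $\alpha=1+\hat\rho^2$, $\beta=2\alpha/(1+\xi)$, which lies outside that range.

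This gap cannot be closed for general $\Phi$. Take $K=\sqrt\xi\,I$ and $y=0$. By Section 2.1, the map $x-\Gamma(x)=x-\Psi_\lambda((1-\xi)x)$ can be the gradient of any $\xi$-strongly convex function with a 1-Lipschitz gradient. Thus (5) contains the heavy-ball method, and the above choice is Polyak's tuning.

That tuning can cycle [10], and no constant tuning accelerates on this class [11]. The best worst-case factor is $1-(8+o(1))\xi$ [12], and an exact convergence criterion is given in [13]. We therefore keep the map $\Gamma$ and change how its past values are combined.

## 4. MULTI-STEP IST

### 4.1. What One Denoising Step Reveals

Fix $j\in\{1,2\}$, write $N=N_j$, and use (3) with

$$\gamma=1/(s_N\,s_{m+1-N}).$$

Let $\mathcal O$ be the span of the eigenvectors of $\gamma A$ with eigenvalues outside $[N^{-j},N^j]$, and let $d=\dim\mathcal O$. The component of a vector $g$ in $\mathcal O^\perp$ is denoted by $g^\perp$. We work with $v=A^{1/2}x$ and $\hat v=A^{1/2}\hat x$, and define

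$$g(v)=\gamma^{-1}A^{-1/2}(I+\gamma A)\big(x-\Gamma(x)\big),\qquad C=\gamma A(I+\gamma A)^{-2}.$$

Computing $g(v)$ takes one denoising step.

**Lemma 1** *We have $d\le2N-2$. For every $v$, the vector $g=g(v)$ satisfies*

$$\langle g,Cg\rangle\ge\frac{\|g^\perp\|^2}{4N^j},\qquad \langle g,Cg\rangle\ge\frac{\|g\|^2}{4\kappa},\tag{6}$$

$$\langle v-\hat v,g\rangle\ge\|v-\hat v\|^2+\langle g,Cg\rangle.\tag{7}$$

*In particular,*

$$\|v-\hat v\|\le\|g\|\le4\kappa\|v-\hat v\|.\tag{8}$$

*Proof.* By (4), $\gamma s_i^2\in[N^{-j},N^j]$ whenever $N\le i\le m+1-N$. At most $2N-2$ indices remain. All eigenvalues of $\gamma A$ lie in $[1/\kappa,\kappa]$, and $a/(1+a)^2\ge1/(4M)$ for $a\in[1/M,M]$. This gives (6).

Put $e=x-\hat x$ and $p=x-\Gamma(x)$. Since $\Gamma(\hat x)=\hat x$, inequality (2) gives $\langle e-p,\,p-\gamma Ae\rangle\ge0$. Equivalently,

$$\langle e,(I+\gamma A)p\rangle\ge\gamma\langle e,Ae\rangle+\|p\|^2.$$

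Dividing by $\gamma$ gives (7), because $\langle g,Cg\rangle=\|p\|^2/\gamma$. Finally, (8) follows from (6), (7) and the Cauchy–Schwarz inequality. ∎

Inequality (7) is the one behind projection methods for linear variational inequalities [14, 15]. It places $\hat v$ in a half-space, with a margin that can be poor only in the $d$ directions of $\mathcal O$.

Both algorithms below start at $v_0=A^{1/2}x_0$ and write $g_t=g(v_t)$.

### 4.2. The Centroid Algorithm (cIST)

Take $j=1$. After evaluating $g_0,\dots,g_t$, form

$$h_i(v)=2\langle v_i-v,g_i\rangle-\|v_i-v\|^2-\langle g_i,Cg_i\rangle,\qquad H_t=\min_{0\le i\le t}h_i.$$

Let $c_t$ maximize the strongly concave function $H_t$, and set

$$R_t=\sqrt{H_t(c_t)},\qquad Q_t=\{v:H_t(v)\ge0\}.$$

By (7), $\hat v\in Q_t$. The estimate at time $t$ is $\bar x_t=A^{-1/2}c_t$. If $R_t=0$, it is exact and the algorithm stops.

The points $v_t$ are chosen in stages, the first of which starts at time $\tau=0$.

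1. At the start of a stage, let $\pi$ be a product probability measure on $\mathcal O\times\mathcal O^\perp$. Its first factor is uniform on the orthogonal projection of $Q_\tau$ onto $\mathcal O$. Its second factor is Gaussian, with mean $c_\tau^\perp$ and covariance $\sigma^2I$, where $\sigma=R_\tau/(8\sqrt N)$.
2. For $t\ge\tau$, let $v_{t+1}$ be the mean of $\pi$ conditioned on
$$S_t=\{v:\ \langle v_i-v,g_i\rangle\ge0\ \text{ for }\tau<i\le t\}.$$
3. As soon as $R_t\le R_\tau/2$, start a new stage with $\tau=t$.

### 4.3. The Ellipsoid Algorithm (eIST)

Take $j=2$, $\eta=1/(12N)$ and $B_0=I/\|g_0\|^2$. With $\nu_t=\langle g_t,B_t^{-1}g_t\rangle^{1/2}$, iterate

$$\tilde B_t=B_t+\frac{\eta}{\nu_t}I+\frac{\eta}{\nu_t^2}g_tg_t^T,\qquad v_{t+1}=v_t-\frac{\eta}{\nu_t}\tilde B_t^{-1}g_t,\tag{9}$$

$$\varrho_t=1+\eta^2-\frac{\eta}{\nu_t}\langle g_t,Cg_t\rangle,\qquad B_{t+1}=\tilde B_t/\varrho_t.\tag{10}$$

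The estimate is $\bar x_t=A^{-1/2}v_t$. If $g_t=0$, it is exact and the algorithm stops. Since $B_t$ is a multiple of $I$ plus a matrix of rank at most $t$, step (9) reduces to a linear system of size $t+1$.

### 4.4. Convergence and Optimality

**Theorem 1** *Let $K$ be injective and let $\Phi$ be convex, proper and lower semi-continuous. For every $y$, $x_0$ and $t\ge0$, the estimate $\bar x_t$ uses at most $t+1$ denoising steps, and:*

*(i) for cIST,*
$$\|\bar x_t-\hat x\|\le9\kappa^2\exp\Big(-\frac{t}{202\,N_1}\Big)\|x_0-\hat x\|;$$

*(ii) for eIST,*
$$\|\bar x_t-\hat x\|\le9\kappa^2\exp\Big(-\frac{t}{576\,N_2^2}\Big)\|x_0-\hat x\|.$$

For the converse, consider any deterministic algorithm that knows $K$, $y$, $\lambda$ and $x_0$, and learns about $\Phi$ only by evaluating $\Psi_\mu(z)$. It may choose $\mu$ and $z$ adaptively, and its memory and other computations are unrestricted.

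**Theorem 2** *Let $K$ be any injective operator with $N_1>100$, and take $y=0$ and $x_0=0$. For every such algorithm and every $t\ge0$, there is a finite convex $\Phi$ for which $\hat x\ne x_0$ and the output $\bar x$ after $t$ denoising steps satisfies*

$$\|\bar x-\hat x\|\ge\tfrac15\,(400N_1)^{-\lfloor200t/N_1\rfloor}\,\|x_0-\hat x\|.$$

Let $E_t(K)$ be the infimum, over these algorithms, of the worst relative error after $t$ denoising steps. Let $\rho(K)=\limsup_tE_t(K)^{1/t}$. For $N_1>100$, the two theorems give

$$\frac1{202\,N_1}\ \le\ \ln\frac1{\rho(K)}\ \le\ \frac{200\ln(400N_1)}{N_1}.\tag{11}$$

Thus the best worst-case speed for a given operator is governed by $N_1$, however large $\kappa$ is.

Injectivity can be dropped if accuracy is measured by the objective.

**Corollary 1** *Let $K$ be possibly non-injective, with $s_r\le r^{-p}$ for all $r$ and some $p>0$. Suppose that $f$ has a minimizer $\hat x$, and let $0<\varepsilon\le1$. A point $x$ with $f(x)-f(\hat x)\le\varepsilon\|x_0-\hat x\|^2$ can be found in*

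$$O\big(\varepsilon^{-1/(2+2p)}\log(2/\varepsilon)\big)$$

*denoising steps using cIST, and in $O(\varepsilon^{-1/(2+p)}\log(2/\varepsilon))$ steps using eIST. The implied constants are absolute.*

*Proof.* The function $f_\varepsilon=f+\frac\varepsilon2\|\cdot-x_0\|^2$ has the form (1), with $A+\varepsilon I$ in place of $A$. Its minimizer $x_\varepsilon$ satisfies $\|x_\varepsilon-x_0\|\le R:=\|\hat x-x_0\|$ and $f_\varepsilon(x_\varepsilon)\le f(\hat x)+\varepsilon R^2/2$.

For this problem $\kappa\le2/\varepsilon$. Moreover $N_j\le r:=\lceil2\varepsilon^{-1/(2j+2p)}\rceil$, because $r^{-2p}+\varepsilon\le r^{2j}\varepsilon$. Within the stated number of steps, Theorem 1 gives $\|\bar x-x_\varepsilon\|^2\le\varepsilon R^2/2$. One further IST step on $f_\varepsilon$, with step size $1/2$, gives a point $x$ with $f_\varepsilon(x)-f_\varepsilon(x_\varepsilon)\le\|\bar x-x_\varepsilon\|^2$ [4, Theorem 3.1]. Since $f\le f_\varepsilon$, the claim follows. ∎

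Several ingredients come from earlier work. The centroid and ellipsoid methods are classical [16]. Intersections of balls serve as certificates in geometric descent [17], and means of log-concave posteriors appear in the study of linear classifiers [18]. The adversarial choice of bases and its repetition at shrinking scales follow [16]. Splitting a chain into interlaced pairs, so that a proximal step reveals little of it, is used in [19]. The contribution here is to combine a volume argument in $\mathcal O$ with a margin argument in $\mathcal O^\perp$ in a single loop, and to prove a lower bound for each prescribed $K$.

## 5. EXAMPLES

Let the eigenvalues of $A$ lie in $[\xi,1]$. The table gives upper bounds on the order of the number of denoising steps per digit of accuracy, as the accuracy tends to zero. The entries for eIST and cIST follow directly from (4).

| Assumption, for all $r$ | Factor $\hat\rho$ | eIST | cIST |
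|---|---|---|---|
| none | $\xi^{-1/2}$ | $\xi^{-1/2}$ | $\xi^{-1/2}$ |
| $s_r\le r^{-p}$ | $\xi^{-1/2}$ | $\xi^{-1/(2+p)}$ | $\xi^{-1/(2+2p)}$ |
| $s_{m+1-r}\ge r^p\sqrt\xi$ | $\xi^{-1/2}$ | $\xi^{-1/(2+p)}$ | $\xi^{-1/(2+2p)}$ |
| $s_r\le e^{-a(r-1)}$, fixed $a>0$ | $\xi^{-1/2}$ | $\log^2(2/\xi)$ | $\log(2/\xi)$ |

As a concrete case, take the $9\times9$ uniform blur used in [1], acting periodically on $n\times n$ images. Assume that $n\ge10$ is not divisible by 3. The singular values are the pairwise products of the one-dimensional ones, which are $1$ and

$$\frac{|\sin(9\pi k/n)|}{9\sin(\pi k/n)},\qquad 1\le k<n.$$

When $9k\equiv1\pmod n$, we have $1/9\le k/n\le9/10$, so this value is below $2/n$. Hence $\sqrt\kappa\ge n^2/4$.

On the other hand, multiplication by 9 permutes the nonzero residues modulo $n$. The $i$-th smallest one-dimensional value is therefore at least $i/(9n)$. At most $X(1+\ln n)$ pairs $(i,i')\in\{1,\dots,n\}^2$ have $ii'\le X$, so

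$$s_{m+1-r}\ge\frac{r}{81n^2(1+\ln n)}.$$

Consequently $N_1=O(n\sqrt{\log n})$ and $N_2^2=O(n^{4/3}\log^{2/3}n)$. The factor $\hat\rho$ corresponds to $\Omega(n^2)$ steps per digit. Composing the blur with an orthonormal wavelet transform changes none of these figures.

## 6. CONCLUDING REMARKS

For a known injective operator with $N_1>100$, (11) determines the best deterministic convergence exponent over all convex regularizers, up to a factor $O(\log N_1)$. Whether this logarithm can be removed is left open.

The gain in denoising steps has a cost. Both algorithms store past directions and apply functions of $K^TK$. In addition, cIST needs a centroid in dimension at most $d+t-\tau$, which we have assumed to be exact. The constants are not optimized, and no claim about running time is made. It would be useful to attain the index $N_1$ with updates as simple as (9)–(10).

## APPENDIX A. PROOF OF THEOREM 1(i)

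We use three facts.

- **(F1)** Under a log-concave probability density, every closed half-space containing the mean has mass at least $1/e$ [20, Lemma 5.12].
- **(F2)** Under a centered Gaussian measure, a finite intersection of slabs $\{z:|\langle z,a_i\rangle|\le b_i\}$ has mass at least the product of their masses [21].
- **(F3)** If $G$ is the Gaussian measure with mean $0$ and covariance $\sigma^2I$, and $Z=-Z$, then $G(a+Z)\ge e^{-\|a\|^2/(2\sigma^2)}G(Z)$. This follows by averaging the density at $a+z$ and $a-z$.

**Outer and inner balls.** The sets $Q_t$ are convex and nested. Since $H_t+\|\cdot\|^2$ is concave, $H_t(v)\le R_t^2-\|v-c_t\|^2$. Thus $Q_t$ lies in the ball of radius $R_t$ about $c_t$.

For $i\le t$ we have $R_t^2\le\max h_i\le\|g_i\|^2$. Put $e_i=v_i-\hat v$. By (6) and (7), $h_i(\hat v)\ge\|e_i\|^2+\|g_i\|^2/(4\kappa)$. Therefore

$$
\begin{aligned}
h_i(\hat v+\delta)&=h_i(\hat v)-2\langle\delta,g_i\rangle+2\langle e_i,\delta\rangle-\|\delta\|^2\\
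&\ge\frac{\|g_i\|^2}{4\kappa}-2\|\delta\|\|g_i\|-2\|\delta\|^2.
\end{aligned}
$$

This is nonnegative when $\|\delta\|\le\|g_i\|/(16\kappa)$. Hence $Q_t$ contains the ball of radius $R_t/(16\kappa)$ about $\hat v$.

Let $V_t$ be the $d$-dimensional volume of the projection of $Q_t$ onto $\mathcal O$, with $V_t=1$ if $d=0$. Whenever $R_t>0$, the two balls give

$$V_0/V_t\le(16\kappa R_0/R_t)^d.\tag{12}$$

**One stage.** Suppose that the stage starting at $\tau$ has not ended at time $t=\tau+k$, so $R_t>R_\tau/2$. The measure $\pi$ has a log-concave density, and $g_i\ne0$ for $i\le t$. Applying (F1) at each step gives

$$\pi(S_t)\le(1-1/e)^k.\tag{13}$$

For a lower bound, let $Q'=\frac12(c_t+Q_t)\subset Q_\tau$. By concavity, $H_t\ge R_t^2/2\ge R_\tau^2/8$ on $Q'$. For $v\in Q'$ and $i\le t$, the definition of $h_i$ and (6) give

$$2\langle v_i-v,g_i\rangle\ge\frac{R_\tau^2}8+\frac{\|g_i^\perp\|^2}{4N}\ge2\sqrt2\,\sigma\|g_i^\perp\|.$$

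It follows that $v+Z\subset S_t$, where

$$Z=\{z\in\mathcal O^\perp:\ |\langle z,g_i^\perp\rangle|\le\sqrt2\,\sigma\|g_i^\perp\|\ \text{ for }\tau<i\le t\}.$$

Under the centered Gaussian on $\mathcal O^\perp$ with covariance $\sigma^2I$, each of these slabs has mass at least $\operatorname{erf}(1)>0.84$. Also $\|v-c_\tau\|^2/(2\sigma^2)\le32N$. By (F2) and (F3), the section of $S_t$ above any point of the projection of $Q'$ has mass at least $e^{-32N}0.84^k$ under the Gaussian factor of $\pi$. That projection has volume $2^{-d}V_t$, so

$$\pi(S_t)\ge2^{-d}\,\frac{V_t}{V_\tau}\,e^{-32N}\,0.84^k.\tag{14}$$

In particular, the next centroid is well defined. Since $(1-1/e)/0.84<e^{-1/4}$, inequalities (13) and (14), together with $d\le2N-2$, imply

$$k+1\le1+128N+4d\ln2+4\ln\frac{V_\tau}{V_t}\le134N+4\ln\frac{V_\tau}{V_t}.\tag{15}$$

**All stages.** Fix $t$ with $R_t>0$. At most $\log_2(R_0/R_t)$ stages have been completed. Apply (15) to each of them one step before its end, and to the current stage at time $t$. The volumes are nonincreasing, so the logarithms sum to at most $\ln(V_0/V_t)$. By (12),

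$$
\frac tN\le134\Big(1+\log_2\frac{R_0}{R_t}\Big)+8\ln\frac{16\kappa R_0}{R_t}
\le157+8\ln\kappa+202\ln\frac{R_0}{R_t}.
$$

Thus $R_t\le2.2\,\kappa^{1/25}e^{-t/(202N)}R_0$. By (8), $R_0\le\|g_0\|\le4\kappa s_1\|x_0-\hat x\|$. Finally, $\|\bar x_t-\hat x\|\le R_t/s_m$. Combining these three bounds proves (i). ∎

## APPENDIX B. PROOF OF THEOREM 1(ii)

We omit the index $t$ within one step, and write $\|z\|_B^2=\langle z,Bz\rangle$.

**The ellipsoid contains the solution.** We show by induction that $e_t=v_t-\hat v$ satisfies $\|e_t\|_{B_t}\le1$. For $t=0$ this follows from (8). If it holds at time $t$, then (7) gives

$$0\le\langle g,Cg\rangle\le\langle g,e\rangle\le\nu.\tag{16}$$

In particular, $0<\varrho\le1+\eta^2$. By (7) and (16),

$$\|e\|_{\tilde B}^2\le1+\frac\eta\nu\big(2\langle g,e\rangle-\langle g,Cg\rangle\big).$$

Since $\langle g,\tilde B^{-1}g\rangle\le\nu^2$, we obtain

$$\|e_{t+1}\|_{\tilde B}^2=\|e\|_{\tilde B}^2-\frac{2\eta}\nu\langle g,e\rangle+\frac{\eta^2}{\nu^2}\langle g,\tilde B^{-1}g\rangle\le\varrho.$$

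This completes the induction.

Define $b_0=\|g_0\|^{-2}$ and $b_{t+1}=(b_t+\eta/\nu_t)/\varrho_t$. By (6) and (16), $\|g\|^2\le4\kappa\nu$. Induction on (9)–(10) then gives

$$b_tI\preceq B_t\preceq5\kappa\,b_tI.\tag{17}$$

Hence $\|e_t\|^2\le1/b_t$, and it remains to show that $b_t$ grows. Call a step *regular* if $\|g^\perp\|\ge\nu\sqrt b/3$, and *exceptional* otherwise.

**Regular steps.** Put $X=1/(\nu b)$ and $Y=\langle g,Cg\rangle/\nu$. At every step,

$$\ln\frac{b_{t+1}}{b_t}\ge\ln(1+\eta X)+\eta Y-\eta^2\ge\ln\big(1+\eta(X+Y)\big)-\eta^2.$$

This is always at least $-\eta^2$. At a regular step, (6) gives $XY\ge1/(36N^2)$, so $X+Y\ge4\eta$. The increment is then at least $\ln(1+4\eta^2)-\eta^2\ge2\eta^2$. If at least half of the first $t$ steps are regular, it follows that

$$b_t\ge b_0\,e^{\eta^2t/2}.\tag{18}$$

**Exceptional steps.** At such a step, $\|g^\perp\|_{B^{-1}}<\nu/3$. In particular, $d\ge1$. Let the columns of $U$ be an orthonormal basis of $\mathcal O$, and put $D_t=\det(U^TB_t^{-1}U)$. The Sherman–Morrison formula gives

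$$\tilde B^{-1}\preceq B^{-1}-\frac{\eta}{(1+\eta)\nu^2}B^{-1}gg^TB^{-1}.$$

Taking determinants on $\mathcal O$, we find at every step that

$$\frac{D_{t+1}}{D_t}\le\varrho^{\,d}\Big(1-\frac{\eta\,\omega}{(1+\eta)\nu^2}\Big),\qquad
\omega=g^TB^{-1}U(U^TB^{-1}U)^{-1}U^TB^{-1}g.$$

Here $\omega$ is the squared length of the projection of $g$ onto $\mathcal O$ in the $B^{-1}$ inner product. Thus $\omega\ge0$ always, and $\omega\ge\nu^2-\|g^\perp\|_{B^{-1}}^2\ge8\nu^2/9$ at an exceptional step. At such a step the bracket is at most $e^{-0.8\eta}$. Also $\varrho^{\,d}\le e^{\eta/6}$, because $d\eta\le1/6$.

If more than half of the first $t$ steps are exceptional, then

$$D_t\le b_0^{-d}\,e^{\eta t/6-0.4\eta t}\le b_0^{-d}\,e^{-d\eta^2t}.$$

So $B_t$ has an eigenvalue of at least $b_0e^{\eta^2t}$, and (17) gives $b_t\ge b_0e^{\eta^2t}/(5\kappa)$.

Together with (18), this shows that $\|e_t\|^2\le5\kappa\,e^{-\eta^2t/2}\|g_0\|^2$ in both cases. By (8),

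$$\|\bar x_t-\hat x\|\le4\sqrt5\,\kappa^2e^{-\eta^2t/4}\|x_0-\hat x\|,$$

which proves (ii). ∎

## APPENDIX C. PROOF OF THEOREM 2

Absorb $\lambda$ into $\Phi$. Put

$$D=N_1-1\ge100,\qquad T=\lfloor D/100\rfloor\ge N_1/200,\qquad k=4T\le D/25.$$

By the minimality in (4), $s_D>D\,s_{m+1-D}$. Multiplying $f$ by a positive constant only reparametrizes the family $\{\Psi_\mu\}$, so we may assume $s_{m+1-D}=1$. There are then orthogonal $k$-dimensional invariant subspaces $\mathcal L$ and $\mathcal H$ of $A$, with $A\preceq I$ on $\mathcal L$ and $A\succeq D^2I$ on $\mathcal H$. Let $\mathcal M=(\mathcal L\oplus\mathcal H)^\perp$.

We use the following gluing rule. Let $F$ and $G$ be finite convex functions with $G<F$ on the boundary of a ball. The function equal to $\max\{F,G\}$ in the ball and to $F$ outside is convex near every point, and hence convex.

### C.1. A Hidden Chain

Given orthonormal bases $p_1,\dots,p_k$ of $\mathcal L$ and $q_1,\dots,q_k$ of $\mathcal H$, define

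$$a_{2i-1}=\frac{p_i+q_i}{\sqrt2},\qquad a_{2i}=\frac{p_i-q_i}{\sqrt2},\qquad u=\frac1{\sqrt{2k}}\sum_{i=1}^{2k}a_i\in\mathcal L.$$

Let $P$ be the orthogonal projector onto

$$W_0=\operatorname{span}\{a_2+a_3,\ \dots,\ a_{2k-2}+a_{2k-1},\ a_{2k}\},$$

and let $W=u+W_0=(2k)^{-1/2}a_1+W_0$. Define

$$\phi(x)=D\operatorname{dist}(x,W)+\tfrac12\|x\|^2,\qquad w=\arg\min_x\{\tfrac12\langle x,Ax\rangle+\phi(x)\}.$$

The last objective is at most 1 at $u$. Hence $\operatorname{dist}(w,W)\le1/D$, and the $\mathcal H$-component of $w$ has norm at most $\sqrt2/D$.

Let $w'$ be the projection of $w$ onto $W$. The coordinates $\zeta_i$ of $w'-u$ in the basis $(a_i)$ satisfy

$$\zeta_1=0,\qquad\zeta_{2i}=\zeta_{2i+1},\qquad\zeta_{2i-1}-\zeta_{2i}=\sqrt2\,\langle w',q_i\rangle.$$

By the Cauchy–Schwarz inequality, $|\zeta_i|\le\sqrt{2k}\,(1+\sqrt2)/D$. Therefore

$$\|w-u\|\le\frac{2k(1+\sqrt2)+1}D<\frac14.$$

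The unit vector $u$ has distance $1/\sqrt2$ from $\mathcal E=\mathcal M+\operatorname{span}\{p_i,q_i:i\le2T\}$. Thus

$$\tfrac34<\|w\|<\tfrac54,\qquad\operatorname{dist}(w,\mathcal E)>\tfrac25.\tag{19}$$

Let $\chi(x)=6D(\|x\|-3)$. On the sphere $\|x\|=4$ we have $\phi\le5D+8<\chi$. Gluing gives a convex function $\bar\phi$, equal to $\max\{\chi,\phi\}$ for $\|x\|\le4$ and to $\chi$ elsewhere. It equals $\phi$ for $\|x\|\le3$.

For any $z$ and $\mu>0$, the minimizer of $\mu\bar\phi(x)+\frac12\|x-z\|^2$ lies in

$$\mathcal Z=\operatorname{span}\{a_1,z,Pz\}.$$

Indeed, $Pa_1=0$, so $\mathcal Z$ is invariant under $P$. The orthogonal reflection fixing $\mathcal Z$ therefore preserves $W$, $\bar\phi$ and $z$, and so it fixes the unique minimizer. The restriction of $\bar\phi$ to $\mathcal Z$ is determined by $a_1$, $z$ and $Pz$. Hence, for given $\mu$, **these three vectors determine the minimizer**.

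### C.2. Repeating the Chain at a Smaller Scale

Say that a finite convex function $\Phi$ has a *slot* at $(c,\ell)$ if

$$\Phi(c+\ell x)=\text{const}-\ell\langle Ac,x\rangle+\ell^2\chi(x)\qquad\text{for }\|x\|\le5.\tag{20}$$

To *fill* the slot, replace $\chi$ by $\bar\phi$ in (20). This preserves convexity by the gluing rule. For the filled function and $\|x\|\le3$,

$$f(c+\ell x)=\text{const}+\ell^2\big(\tfrac12\langle x,Ax\rangle+\phi(x)\big).$$

The minimizer of $f$ is therefore $c+\ell w$.

We now create a new slot at that point. Since $-Aw\in\partial\phi(w)$, the affine function $L(x)=\phi(w)-\langle Aw,x-w\rangle$ satisfies

$$\tfrac12\|x-w\|^2\le\phi(x)-L(x)\le2D\|x-w\|+\tfrac12\|x-w\|^2.$$

Put $\theta=1/(400D)$ and

$$G(x)=L(x)+\tfrac1{20}+\theta^2\chi\big((x-w)/\theta\big).$$

Then:

- for $\|x-w\|=1/3$, we have $G-L\le1/20+1/200<1/18\le\phi-L$;
- for $\|x-w\|\le5\theta$, we have $G-L\ge1/20-18D\theta^2>15D\theta\ge\phi-L$.

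Replace $\phi$ by $\max\{\phi,G\}$ on $\|x-w\|\le1/3$. By the first property, the resulting regularizer is convex. By the second, and substitution in (20), it has a slot at $(c+\ell w,\theta\ell)$. Since $5\theta<1/3$, this change and all later ones are confined to the ball of radius $\ell/3$ about $c+\ell w$.

### C.3. The Adversary

Start with $\Phi=\chi$, which has a slot at $(0,1)$. At each slot we answer $T$ queries while choosing its bases. The unfilled function is already completely specified at that time.

Let $(z,\mu)$ be the $i$-th query at the slot $(c,\ell)$, and put

$$z'=(z-c+\mu Ac)/\ell.$$

The first $2i-2$ pairs of basis vectors have been fixed. Choose pair $2i-1$ so that

$$z'\in\mathcal M+\operatorname{span}\{p_j,q_j:j\le2i-1\},$$

and choose pair $2i$ arbitrarily, subject to orthonormality. Then $Pz'$ is determined by the first $2i$ pairs and lies in their span.

Consider the answer that the unfilled function would give. There are two cases.

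- It lies outside the closed ball of radius $4\ell$ about $c$. The filled function agrees with the unfilled one near this point, so it gives the same answer.
- It lies in that ball. The answer of the filled function then lies in the ball too, by the same argument with the roles reversed. By (20), that answer is $c+\ell x$, where $x$ minimizes $\mu\bar\phi(x)+\frac12\|x-z'\|^2$. By C.1, $x$ lies in $\mathcal E$ and is determined by the pairs already chosen.

In both cases the answer does not depend on how the bases are completed. By (19), its distance from $c+\ell w$ exceeds $\ell/3$. Later changes therefore leave the regularizer unchanged near it. A local minimizer of a convex function is global, so the answer remains valid for the final regularizer.

After $T$ queries, complete the bases, fill the slot and create the next one as in C.2.

After $t$ queries in total, the current slot has $\ell=\theta^{\lfloor t/T\rfloor}$ and has received fewer than $T$ queries. Choose its next pair so that $(\bar x-c)/\ell\in\mathcal E$. Complete the bases and fill the slot. This defines the final $\Phi$, with $\hat x=c+\ell w$. By (19),

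$$\|\bar x-\hat x\|\ge\tfrac25\,\theta^{\lfloor t/T\rfloor}.$$

The point $\hat x$ is within $1/3$ of the vector $w$ of the first slot, so $0<\|\hat x\|<2$. The bounds $\theta\ge1/(400N_1)$ and $T\ge N_1/200$ complete the proof. ∎
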